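# Optimal Online Contention Resolution for $m$ Knapsacks, with Additive Guarantees for Capacitated Matching and Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online selection under $m\ge1$ knapsack constraints and a combinatorial side constraint, when independent requests with known distributions arrive in a fixed order. For the knapsacks alone, with arbitrary item sizes, we prove that the optimal selectability of an online contention resolution scheme is exactly $1/(m+2+\mathrm e^{-2})$. To our knowledge, only $m=1$ was previously settled. More generally, the optimum is exactly $1/(L+m+2+\mathrm e^{-2})$ over side constraints that satisfy a blocking condition with parameter $L$.

For capacitated general matching with vertex arrivals and $m$ budgets, this gives a competitive ratio of $1/(m+3+\mathrm e^{-2})$, whatever the edge costs. No contention resolution scheme for that problem exceeds $1/(m+3)$. When the order is known and at most one element is active per round, we also obtain selectability $1/(k+m+2+\mathrm e^{-2})$ for $k$-matchoids with $m$ budgets. In that setting, we show that any $\alpha$-selectable scheme for a downward-closed constraint can absorb $m$ budgets at an additive cost of $1+4m/3$ in $1/\alpha$.

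## 1 Introduction

In this paper, we ask how much an online algorithm must lose when budgets are added to a combinatorial constraint. The question comes from Online Capacitated General Matching with Knapsack (OCGMK), introduced by Wu, Bao, Liang, and Wang. Vertices arrive one at a time and reveal random rewards on their edges to earlier vertices. The accepted edges must respect both vertex capacities and a cost budget.

Each constraint is understood separately. An Online Contention Resolution Scheme (OCRS) achieves $1/2$ for the capacities (Ezra et al. 2020; Wu et al.) and $\gamma=1/(3+\mathrm e^{-2})$ for the budget (Jiang, Ma, and Zhang 2022). For both together, Wu et al. obtain $\gamma/(2\beta)$, where $\beta>1$ is the total edge cost divided by the budget. This guarantee vanishes as $\beta$ grows.

A sharp joint guarantee faces three difficulties. (i) ***Multiplicative loss***: intersecting the outputs of separate schemes multiplies their guarantees. (ii) ***Multiple budgets***: the optimal single-knapsack scheme ranks sample paths by consumed budget, and cost vectors have no such ranking. (iii) ***Partial acceptance***: a vertex requests several edges at once, and different sample paths can accept different subsets of them.

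**Our Contribution.** We develop the Extend-Then-Open (ETO) algorithm and show that the losses add.

(i) We determine the optimal selectability for $m$ knapsacks, which is $1/(m+2+\mathrm e^{-2})$. An *$L$-blocking* side constraint (Section 2.2) adds exactly $L$ to the denominator in the worst case.

(ii) Vertex capacities are $1$-blocking. Hence OCGMK has a competitive ratio of at least $1/(4+\mathrm e^{-2})\approx0.2418$ for every $\beta$, while no OCRS exceeds $1/4$. With $m$ budgets, the best ratio against the offline optimum is $1/(m+\Theta(1))$.

(iii) For a known order with at most one active element per round, we extend the bound to $k$-matchoids, with $k$ in place of $L$. A second construction gives an additive bound for every downward-closed constraint that has an OCRS.

Appendix A compares these results with earlier work and identifies the ideas taken from it.

## 2 The Multi-Knapsack Selection Problem

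### 2.1 Problem Formulation

Let $E$ be a finite set and $\mathcal F\subseteq2^E$ a downward-closed family. Each element $e$ has a cost vector $d(e)\in[0,1]^m$, and $d(A)=\sum_{e\in A}d(e)$. All budgets are normalized to $1$. A set $A$ is *feasible* if $A\in\mathcal F$ and $d_j(A)\le1$ for all $j\in[m]$.

The set $E$ is partitioned into $E_1,\dots,E_T$. In round $t$, a random *batch* $B_t\subseteq E_t$ of active elements is revealed, and the algorithm irrevocably accepts a subset of it. The accepted set must remain feasible. The batches are independent, but elements within a batch may be correlated. Write $x_e=\Pr\{e\in B_t\}$ for $e\in E_t$, and discard elements with $x_e=0$. Throughout, we assume that

$$\text{every possible batch is feasible, and}\quad\sum_e x_ed_j(e)\le1\quad\forall j\in[m].\tag{1}$$

An instance has *singleton batches* if $|B_t|\le1$ always. This includes the standard OCRS model, in which each $E_t$ is a single element.

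### 2.2 Online Environment and Competitive Ratio

The order of the rounds is fixed before any randomness is realized. A scheme is *$\alpha$-selectable* if

$$\Pr\{e\text{ is accepted}\mid B_t=B\}\ge\alpha$$

for every $t$, every possible batch $B$, and every $e\in B$. When elements have random rewards, an algorithm is *$\alpha$-competitive* if $\mathbb E[\mathrm{ALG}]\ge\alpha\,\mathbb E[\mathrm{OPT}]$, where OPT is the offline optimum.

Let $A\in\mathcal F$ consist of elements from rounds before $t$. We say that $A$ *blocks* $e\in E_t$ if there are a possible batch $B\ni e$ and a set $S\subseteq B$ with $A\cup S\in\mathcal F$ but $A\cup S\cup\{e\}\notin\mathcal F$. For singleton batches, this just means $A\cup\{e\}\notin\mathcal F$. The empty set never blocks.

An instance is ***$L$-blocking*** if, for every $e$ and every nonnegative measure $\mu$ on such sets $A$,

$$\mu\{A:f\in A\}\le x_f\ \ \forall f\quad\Longrightarrow\quad\mu\{A:A\text{ blocks }e\}\le L.$$

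Budgets alone, with $\mathcal F=2^E$, are $0$-blocking.

In a *vertex-arrival instance*, $E$ is the edge set of a simple graph, and $E_t$ contains the edges from the $t$-th vertex to earlier vertices. The family $\mathcal F$ allows at most $c_u$ edges at each vertex $u$, and $\sum_{e\ni u}x_e\le c_u$.

## 3 Algorithm Design

Set

$$\Gamma=L+m+2+\mathrm e^{-2}.$$

ETO (Alg. 1) tracks the measure $\mu_t$, defined as $\Gamma$ times the distribution of its accepted set after round $t$. In these units, the goal is to accept each active element on weight exactly $1$. Each round has two phases.

### 3.1 Extension Phase

Given a batch $B$, ETO first serves as much of it as possible on sample paths that have already accepted something. Consider the pairs $(A,S)$ with $A\ne\emptyset$, $S\subseteq B$, and $A\cup S$ feasible. ETO assigns them weights $y(A,S)\ge0$ by solving

$$
\begin{aligned}
\max_{s\in[0,1],\,y}\quad&s\\
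\text{s.t.}\quad&\textstyle\sum_S y(A,S)=\mu_{t-1}(A)&&\forall A\ne\emptyset,\\
&\textstyle\sum_{(A,S):\,e\in S}y(A,S)=s&&\forall e\in B.
\end{aligned}\tag{2}
$$

Taking $S=\emptyset$ throughout shows that $s=0$ is feasible.

### 3.2 Opening Phase

The remaining weight $o=1-s$ comes from sample paths that are still empty. These paths accept the whole batch, which is feasible by (1). The analysis must show that enough empty paths are always available.

> **Algorithm 1: ETO**
>
> 1. Set $A\leftarrow\emptyset$, and let $\mu_0$ put weight $\Gamma$ on $\emptyset$.
> 2. For $t=1,\dots,T$:
>    - Observe $B=B_t$, solve (2), and set $o\leftarrow1-s$.
>    - If $A\ne\emptyset$, draw $S$ with probability $y(A,S)/\mu_{t-1}(A)$ and add it to $A$. Otherwise, set $A\leftarrow B$ with probability $o/\mu_{t-1}(\emptyset)$.
>    - Obtain $\mu_t$ by averaging this transition over all possible batches.

ETO uses no information about later rounds beyond the value of $L$.

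## 4 Competitive Ratio Analysis

We state the results here and prove them in Appendices B–F.

**Theorem 1** (Optimal Selectability). *Let $m\ge1$ and $L\ge0$. ETO is $1/(L+m+2+\mathrm e^{-2})$-selectable on every $L$-blocking instance. No larger constant is achievable on all such instances, even with one element per round and a known order. For budgets alone, the optimal constant is $1/(m+2+\mathrm e^{-2})$.*

**Theorem 2** (Capacitated General Matching). *Vertex-arrival instances are $1$-blocking. For OCGMK with independent edge rewards, arbitrary capacities, and $m$ budgets, there is a $1/(m+3+\mathrm e^{-2})$-competitive algorithm that does not know the arrival order.*

A *$k$-matchoid* consists of matroids $M_h$ on sets $G_h\subseteq E$, with each element in at most $k$ of these sets. Here $A\in\mathcal F$ if every $A\cap G_h$ is independent in $M_h$. Intersections of $k$ matroids are a special case.

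**Theorem 3** (Matchoids). *Let $\mathcal F$ be a $k$-matchoid, with each $x|_{G_h}$ in the independence polytope of $M_h$. For singleton batches in a known order, a $1/(k+m+2+\mathrm e^{-2})$-selectable scheme exists.*

**Theorem 4** (Arbitrary Side Constraints). *Consider singleton batches in a known order. If an $\alpha$-selectable scheme exists for $\mathcal F$ without the budgets, then a $1/(\alpha^{-1}+1+4m/3)$-selectable scheme exists with them.*

**Theorem 5** (Hardness).

*(i) No scheme guarantees selectability above $1/(m+3)$ for vertex-arrival instances or for matroids. For prime powers $k$, none guarantees more than $1/(k+m+2)$ in the setting of Theorem 3.*

*(ii) Even for budgets alone, no algorithm guarantees a competitive ratio above $1/(m+1)$.*

The exact measure $\mu_t$ may have exponential support, but sampling suffices for ETO. We make no running-time claim for Theorems 3 and 4.

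**Theorem 6** (Efficient Implementation). *Given samples of the batches and a membership oracle for $\mathcal F$, selectability $(1-\epsilon)/\Gamma$ is achievable on $L$-blocking instances in time polynomial in $|E|$, $m$, $L$, and $1/\epsilon$.*

## 5 Conclusion

We determined the optimal OCRS guarantee for any number of knapsacks, alone or with an $L$-blocking side constraint. For OCGMK, this removes the dependence on the total edge cost. For matchings and matroids, the optimal inverse selectability lies between $m+3$ and $m+3+\mathrm e^{-2}$. Closing this gap remains open, as does finding the exact ratio against the offline optimum.

## A Related Work

### A.1 Online Knapsack Problem

Jiang, Ma, and Zhang (2022) proved the case $m=1$, $L=0$ of Theorem 1. Three of their ideas are used here:

- preserving empty sample paths;
- an exponential invariant, to which our (I1) reduces in that case;
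- their hard instance, which forms the last three groups in Appendix E.1.

The new steps are the comparison between different budgets in (I1) and (I2), and the treatment of blocking and partially accepted batches.

For packing constraints with column sparsity $m$ and sizes at most $1/2$, Dütting et al. (2020) obtain a ratio of $1/(8m)$. Bayrak, Pınar, and Vohra (2026) give $1/(m+1)$ when items are divisible. Theorem 5(ii) adapts the geometric construction of Naori and Raz (2019).

### A.2 Online Contention Resolution Scheme

Feldman, Svensson, and Zenklusen (2021) introduced OCRSs and showed that greedy schemes compose multiplicatively. Dütting et al. (2026) state a ratio of $1/(4(3+\mathrm e^{-2}))\approx1/12.54$ for one matroid and one knapsack. For a known order, Theorem 3 gives about $1/4.14$.

The reduction from rewards to batches is due to Ezra et al. (2020), as is the use of exact acceptance probabilities to bound blocking. MacRury, Nuti, and Vondrák (2026) obtain $1/(k+1)$ for $k$-matchoids without budgets. They use weighted principal partitions, an idea they credit to Kalantarzadeh and Pashkovich, together with a fixed point for prices. Appendix C uses the same partitions with a different fixed point, which bounds the blocking of every individual element.

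## B Competitive Ratio Analysis

We first describe the effect of one batch (Lemmas 1–2). We then establish two invariants (Lemmas 3–5) and show that they leave enough empty paths (Lemma 6).

In Lemmas 1–3 and 5, we fix a round and write $\mu=\mu_{t-1}$. We assume that $\mu(\emptyset)\ge1$ and that each arriving element is blocked on weight at most $L$. Appendix B.3 verifies both assumptions by induction.

### B.1 Analysis of One Batch

Say that a pair $(A,S)$ has *room* for $f$ if $d(A\cup S\cup\{f\})\le\mathbf 1$.

**Lemma 1** (Saturated Element). *If $o>0$, some $f\in B$ has the following two properties. The pairs that have room for $f$ and satisfy $f\notin S$ have total weight at most $L$. All pairs with room for $f$ have total weight at most $L+1-o$.*

*Proof.* Suppose that each $e\in B$ could be feasibly added to some positive-weight pair not containing it. Making each addition on the same sufficiently small weight would increase $s<1$, contradicting optimality.

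Hence some $f$ cannot be added to any such pair. If such a pair has room for $f$, then its set $A$ blocks $f$. This proves the first property. The second follows because the pairs with $f\in S$ have weight $1-o$. □

Fix thresholds $b\in(0,\frac12)^m$. Coordinate $j$ of a set $A$ is *low* if $d_j(A)\le b_j$, *middle* if $b_j<d_j(A)\le1-b_j$, and *high* otherwise. The set has

- ***class $0$*** if all coordinates are low;
- ***class $j\in[m]$*** if coordinate $j$ is middle and all others are low.

All other sets are ***heavy***. Two facts follow directly.

- **(F1)** A subset of a class-$i$ set has class $i$ or $0$.
- **(F2)** The union of two non-heavy sets respects all budgets, unless both have the same class $j\ge1$.

Let $N_i$ be the weight of the *nonempty* sets of class $i$, and let $N=\sum_{i=0}^mN_i$. For $j\in[m]$, define

$$P_j=N_0+N_j-L,\qquad R_j=N-N_j-L,$$

$$D_j=P_j-R_j=N_j-\sum_{i\ne0,j}N_i,\qquad Y=P_j+R_j=N_0+N-2L.$$

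Note that $Y$ does not depend on $j$. A superscript $B$ denotes a value after the round, conditional on $B_t=B$. A prime denotes its average over $B$, which is the value for $\mu_t$.

By (F1), extending nonempty sets cannot increase $P_j$, $R_j$, or $N$. The opening phase adds $o$ to each of these quantities that counts the class of $B$.

**Lemma 2** (Effect of a Batch). *For every $j\in[m]$, the following hold.*

*(a) If $o=0$ or $B$ is heavy, then $P_j^B\le P_j$ and $R_j^B\le R_j$.*

*(b) If $o>0$ and $B$ has class $i\ne j$, then $P_j^B\le1$ and $R_j^B\le1-D_j$. If $i=0$, then also $N^B\le L+1$.*

*(c) If $o>0$ and $B$ has class $j$, then $R_j^B\le R_j$ and $P_j^B\le1+D_j$. Moreover, $N^B\le L+1$ or $R_j^B\le0$.*

*Proof.* Part (a) follows from the preceding paragraph. For the other parts, take $f$ from Lemma 1.

(b) If $i=0$, then by (F2) every pair with $A$ non-heavy has room for $f$. Thus $o\le L+1-N$. This gives $N^B\le L+1$, $P_j^B\le1$, and $R_j^B\le1-N_j\le1-D_j$.

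If $i\ge1$, every pair with $A$ non-heavy and not of class $i$ has room for $f$. Thus

$$o\le1-R_i.\tag{3}$$

It follows that $P_j^B\le P_j\le R_i\le1$, and that

$$R_j^B\le R_j+1-R_i=1+N_i-N_j\le1-D_j.$$

(c) The opened sets do not count toward $R_j$. The argument for (3) also applies with $i=j$, so $P_j^B\le P_j+o\le1+D_j$.

By (F1), $\{f\}$ has class $0$ or $j$. If it has class $0$, every pair with $A\cup S$ non-heavy has room for $f$. These pairs weigh at most $L+1-o$, so $N^B\le L+1$.

If $\{f\}$ has class $j$, consider the pairs with $A\cup S$ non-heavy and not of class $j$. They omit $f$ by (F1), and they have room for it by (F2). Hence they weigh at most $L$, so $R_j^B\le0$. □

### B.2 Analysis of the Invariants

Define the convex, $1$-Lipschitz function

$$\psi(z)=\begin{cases}\mathrm e^{-z},&z\ge0,\\1-z,&z<0.\end{cases}$$

We maintain the following inequalities for all thresholds $b$ and all $j\in[m]$:

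$$R_j\le\psi(D_j),\tag{I1}$$

$$Y\le2+2\mathrm e^{-2}.\tag{I2}$$

**Lemma 3** (First Invariant). *If $\mu_{t-1}$ satisfies (I1), so does $\mu_t$.*

*Proof.* **Overview:** The region defined by (I1) is not convex, so we cannot check it separately for each batch. Instead, we show that all batches leave the state below one tangent line of $\psi$.

**Detailed Proof:** Fix $b$ and $j$. Let $\tau=\max\{D_j,0\}$ and $\lambda=\mathrm e^\tau-1\ge0$. Then

$$\lambda R_j+P_j\le1+\tau,\qquad\lambda R_j\le\tau,\qquad\lambda(1-D_j)\le\tau.\tag{4}$$

The first inequality restates (I1), since its left side equals $\mathrm e^\tau R_j+D_j$. The other two are trivial if $\tau=0$. If $\tau>0$, they follow from $\lambda R_j\le1-\mathrm e^{-\tau}$ and $\mathrm e^\tau(1-\tau)\le1$, respectively.

We claim that $\lambda R_j^B+P_j^B\le1+\tau$ for every $B$. Consider the cases of Lemma 2.

- In case (a), use the first inequality of (4).
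- In case (b), use the third.
- In case (c) with $N^B\le L+1$, we have $P_j^B\le1$ and $R_j^B\le R_j$. Use the second.
- In case (c) with $R_j^B\le0$, use $P_j^B\le1+D_j\le1+\tau$.

Averaging over $B$ gives $\mathrm e^\tau R_j'+D_j'\le1+\tau$. Therefore

$$R_j'\le\mathrm e^{-\tau}(1+\tau-D_j')\le\psi(D_j'),$$

because the middle expression is the tangent to $\psi$ at $\tau$. □

We need two elementary facts. First, if $z\ge0$ and $r\le\mathrm e^{-z}$, then

$$2r+z\le\max\{2+2\mathrm e^{-2},\ r+z+\mathrm e^{-2}\}.\tag{5}$$

For $z\le2$, this follows from the convexity of $2\mathrm e^{-z}+z$. For $z>2$, it follows from $r\le\mathrm e^{-2}$.

Second, let $h_u(z)$ equal $0$, $1$, or $2$ according as $z\le u$, $u<z\le1-u$, or $z>1-u$. Then

$$z=\int_0^{1/2}h_u(z)\,du\qquad\forall z\in[0,1].\tag{6}$$

Call a measure $\mu$ on feasible sets *within budget* if $\sum_A\mu(A)d_j(A)\le1$ for all $j$.

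**Lemma 4** (Bound for One Budget). *If a measure is within budget and satisfies (I1), then $P_j\le2+\mathrm e^{-2}$ for all $b$ and $j$.*

*Proof.* Fix the thresholds $b_i$ for $i\ne j$. Let $\Pi+L$ be the weight of the nonempty sets that are low in all these coordinates. Now vary $b_j=u$. For every $u$, we have $P_j\le\Pi$.

Write $N_{\rm other}=\sum_{i\ne0,j}N_i$. By (I1) and the Lipschitz property,

$$N_0-L\le\psi(N_j-N_{\rm other})-N_{\rm other}\le\mathrm e^{-N_j}.$$

By (6), $1=d_j(A)+\int_0^{1/2}(2-h_u(d_j(A)))\,du$. Sum this identity, with weights, over the sets counted by $\Pi+L$. Then apply (5) with $r=N_0-L$ and $z=N_j$:

$$\Pi\le1+\int_0^{1/2}\big(2(N_0-L)+N_j\big)\,du\le1+\tfrac12\max\{2+2\mathrm e^{-2},\ \Pi+\mathrm e^{-2}\}.$$

Either term in the maximum gives $\Pi\le2+\mathrm e^{-2}$. □

**Lemma 5** (Second Invariant). *If $\mu_{t-1}$ satisfies (I1) and (I2), and $\mu_t$ is within budget, then $\mu_t$ satisfies (I2).*

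*Proof.* Fix $b$.

**Case 1: $D_j\le1$ for all $j$.** By Lemma 2, each batch has one of three outcomes:

- $Y^B\le Y$;
- $N^B\le L+1$, which gives $Y^B\le2$;
- $R_j^B\le0$ and $P_j^B\le1+D_j$ for some $j$, which also gives $Y^B\le2$.

Hence $Y'\le\max\{Y,2\}$.

**Case 2: $D_j>1$ for some $j$.** Lemma 2 and (I1) give $R_j^B\le\max\{R_j,1-D_j\}\le1$ for every $B$. If $D_j'<0$, then $Y'=2R_j'+D_j'\le2$.

If $D_j'\ge0$, Lemma 3 gives $R_j'\le\mathrm e^{-D_j'}$. By (5) and Lemma 4,

$$Y'\le\max\{2+2\mathrm e^{-2},\ P_j'+\mathrm e^{-2}\}=2+2\mathrm e^{-2}.\qquad\square$$

### B.3 Competitive Ratio of the ETO Algorithm

**Lemma 6** (Weight of Nonempty Sets). *If a measure is within budget and satisfies (I2), its nonempty sets weigh at most $\Gamma-1$.*

*Proof.* Take $b=(u,\dots,u)$. The sum $\sum_jh_u(d_j(A))$ is $0$ for class $0$, is $1$ for the classes in $[m]$, and is at least $2$ for heavy sets. If $U$ is the weight of the nonempty sets, then

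$$2U\le\sum_A\mu(A)\sum_jh_u(d_j(A))+N_0+N.$$

Here $N_0+N=Y+2L$. Integrating over $u\in(0,\frac12)$ and using (6) gives $U\le m+L+1+\mathrm e^{-2}$. □

*Proof of the guarantee in Theorem 1.* We show by induction that $\mu_t$ satisfies (I1) and (I2), and that $\mu_t\{A:e\in A\}=x_e$ for each element that has arrived. These statements hold for $t=0$.

Suppose they hold for $t-1$. By (1), $\mu_{t-1}$ is within budget, so Lemma 6 gives $\mu_{t-1}(\emptyset)\ge1$. Thus round $t$ is well defined. Given $B_t=B$, each $e\in B$ is accepted with probability $(s+o)/\Gamma=1/\Gamma$.

This proves the marginal identity for $\mu_t$, which is therefore within budget. The $L$-blocking condition applies to $\mu_{t-1}$, so Lemmas 3 and 5 give the invariants. Tightness is proved in Appendix E.1. □

*Proof of Theorem 2.* Let $v$ arrive in round $t$, and let $e=(u,v)\in E_t$. No earlier edge meets $v$. Every batch respects $c_v$ and has at most one edge at $u$. Therefore $A$ blocks $e$ only if it has $c_u$ edges at $u$. Such sets weigh at most $\sum_{f\ni u}x_f/c_u\le1$.

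For OCGMK, we use the reduction of Ezra et al. (2020). In round $t$, keep the observed rewards on $E_t$ and sample all other rewards afresh. Compute an optimal feasible set with a fixed tie-breaking rule, and let $B_t$ be its intersection with $E_t$.

The batches are independent and feasible. Each sampled reward vector has the true distribution, so $x$ is the marginal vector of the offline optimum. Thus $x$ satisfies the capacities and budgets, and the expected total reward of all batches is $\mathbb E[\mathrm{OPT}]$.

ETO sees the current rewards only through $B_t$. It therefore collects a $1/(m+3+\mathrm e^{-2})$ fraction of this amount. □

If an offline approximation algorithm generates the batches, the same proof applies with its value in place of OPT.

## C Analysis for Matchoids

A matroid need not be $1$-blocking. We therefore impose a stricter random constraint at the start. A *strengthening* of a matroid $M$ is a loopless matroid on the same ground set whose independent sets are independent in $M$.

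The next lemma describes the weighted principal partition (see MacRury, Nuti, and Vondrák 2026). We include a proof because we need continuity.

**Lemma 7** (Continuous Prices). *Let $M$ be a loopless matroid on $G$. There is a continuous map $w\mapsto p$ from $\mathbb R_{\ge0}^G$ to itself such that:*

*(i) $p\cdot x\le w(G)$ for every $x$ in the independence polytope;*

*(ii) for some strengthening $\hat M$, every $\hat M$-independent set $A$ satisfies $w(\mathrm{span}_{\hat M}A)\le p(A)$.*

*Proof.* Let $r$ be the rank function. For $\theta\ge0$, set $F_\theta(S)=w(S)-\theta r(S)$. For $\theta\le\theta'$, submodularity gives

$$F_\theta(S\cup S')+F_{\theta'}(S\cap S')\ge F_\theta(S)+F_{\theta'}(S')+(\theta'-\theta)\big(r(S')-r(S\cap S')\big).$$

Taking $\theta=\theta'$ shows that $F_\theta$ has a largest maximizer $S_\theta$, which is a flat. Taking $\theta<\theta'$ shows that every flat maximizing $F_\theta$ contains $S_{\theta'}$. Also, $S_0=G$, and $S_\theta=\emptyset$ for large $\theta$. Define $p_e=\max\{\theta:e\in S_\theta\}$.

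For $\theta<p_e$, every maximizing flat contains $e$. For $\theta>p_e$, none does. At a fixed $\theta$, a sufficiently small change in $w$ creates no new maximizing flat. Hence $p_e$ is continuous in $w$.

Let $\theta_1>\dots>\theta_\ell$ be the distinct prices. Put $H_i=S_{\theta_i}$ and $H_0=\emptyset$. Letting $\theta$ decrease to $\theta_i$ shows that $H_{i-1}$ also maximizes $F_{\theta_i}$. Thus

$$w(X)\le\theta_i\big(r(X\cup H_{i-1})-r(H_{i-1})\big)\qquad\forall X\subseteq H_i\setminus H_{i-1},$$

with equality for $X=H_i\setminus H_{i-1}$. This proves (ii) for $\hat M=\bigoplus_i(M|H_i)/H_{i-1}$, which is loopless because the $H_i$ are flats. Finally,

$$p\cdot x=\int_0^\infty x(S_\theta)\,d\theta\le\int_0^\infty r(S_\theta)\,d\theta=\sum_i\theta_i\big(r(H_i)-r(H_{i-1})\big)=w(G).\qquad\square$$

*Proof of Theorem 3.* **Overview:** Lemma 7 bounds a weighted average of the blocking weights. A fixed point concentrates that average on the most heavily blocked elements.

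**Detailed Proof:** The matroids are loopless because $x>0$. A *label* specifies one strengthening $\hat M_h$ for each $h$. Draw a label from a distribution $\nu$ on this finite set, and define feasibility and blocking relative to that label. Set $L=k$. The measure $\mu_t$ now records both the label and the accepted set.

Let $a_e$ be the weight of the nonempty states that can accept the arriving element $e$. On these states, accept an active $e$ with probability $1/\max\{1,a_e\}$. Open weight $\min\{(1-a_e)^+,\mu_{t-1}(\emptyset)\}$, drawn proportionally from the empty states.

This process is defined for every $\nu$, depends continuously on $\nu$, and has marginals at most $x$. Let $\xi_e(\nu)$ be the weight blocking $e$ when it arrives.

For a probability vector $w$ on $E$, let $p^h$ be the prices for $w|_{G_h}$. Let $\mathcal H(w)$ be the nonempty set of labels satisfying Lemma 7(ii) for every $h$. Consider the correspondence

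$$(w,\nu)\longmapsto\Delta\big(\arg\max_e\xi_e(\nu)\big)\times\Delta\big(\mathcal H(w)\big),$$

where $\Delta(X)$ is the set of distributions on $X$. Its values are nonempty and convex, and its graph is closed by continuity. Kakutani's theorem therefore gives a fixed point.

An element blocked on arrival is spanned by the final set in some $\hat M_h$. Hence, at the fixed point,

$$\max_e\xi_e=\sum_ew_e\xi_e\le\int\sum_hw\big(\mathrm{span}_{\hat M_h}(A\cap G_h)\big)\,d\mu_T\le\sum_hp^h\cdot x|_{G_h}\le\sum_hw(G_h)\le k.$$

Whenever $\mu_{t-1}(\emptyset)\ge1$, the opened weight is $(1-a_e)^+$, and Lemma 1 holds with $f=e$. Lemmas 2–6 use the side constraint only through Lemma 1. The induction in Appendix B.3 therefore applies, and each active element is accepted with probability $1/\Gamma$. □

## D Analysis for Arbitrary Side Constraints

We pack the output of the given scheme into bins and follow one bin. Recall that First Fit places each item in the first unit bin that has room, so any two of its bins have total load above $1$.

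**Lemma 8** (Bin Count). *For sizes $z_i\in[0,1]$, let $g_i=2\min\{z_i,1-z_i\}$. The number $X$ of First Fit bins satisfies*

$$X-1\le\sum_iz_i+\frac16\sum_ig_i\Big(2\sum_{l\ne i}z_l-1\Big).$$

*Proof.* Call an item large if $z_i>1/2$, and small otherwise. Let $n$ be the number of large items, and let $v$ be their maximum $g_i$, or $0$ if there are none. Let $w$ be the sum of $g_i$ over the small items. Set $h=\min\{1,\max\{v,w\}\}$.

We first show that $X-1\le n+w-h$. If the number of bins without a large item is zero or at least two, that number is at most $w$, and the claim follows from $h\le1$. If there is exactly one such bin, then $X-1=n$. Comparing it with the bin of the smallest large item, if there is one, gives $w\ge v$. Hence $h\le w$, as required.

Since $n+w=\sum_i(z_i+g_i/2)$, it remains to prove

$$4\sum_ig_i\le6h+\sum_{i\ne l}2g_iz_l,\tag{7}$$

where the last sum is over ordered pairs. If $h=0$, all $g_i$ vanish. For $h>0$ and any numbers $g_i\in[0,h]$,

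$$4\sum_ig_i\le6h+\frac1h\sum_{i\ne l}g_ig_l.\tag{8}$$

Indeed, (8) is multilinear. At a vertex with $q$ nonzero entries, it reduces to $(q-2)(q-3)\ge0$.

If $h=1$, then (7) follows from (8) and $g_l\le2z_l$. If $0<h<1$, merge the small items into one item of size $w/2$. This only removes terms from the right side of (7), and now all $g_i\le h$. Two large items contribute at least $g_i+g_l\ge2g_ig_l/h$. A large item $i$ and the merged item contribute $2w\ge2g_iw/h$. Thus (8) again implies (7). □

*Proof of Theorem 4.* **Overview:** An algorithm that has accepted nothing can join a simulated run when a new bin opens. We choose the joining probabilities so that every bin is followed with the same weight.

**Detailed Proof:** By discarding accepted elements at random, assume that the given scheme outputs a set $S$ with $\Pr\{e\in S\}=\alpha x_e$. For $e\ne f$,

$$\Pr\{e,f\in S\}\le\alpha x_ex_f.$$

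This holds because a later activation is independent of an earlier acceptance, and two elements of one round are never both active.

Partition $S$ online by First Fit in coordinate $1$. Partition each part by First Fit in coordinate $2$, and continue through coordinate $m$. The final bins are feasible. Each split into $X$ parts adds $X-1$ bins. By Lemma 8 and (1), the expected number of bins after the first is at most

$$\alpha\sum_j\Big(1+\frac16\sum_e2x_e\min\{d_j(e),1-d_j(e)\}\Big)\le\frac{4\alpha m}3.\tag{9}$$

Let $C=\alpha^{-1}+1+4m/3$. With probability $1/(\alpha C)$, run the given scheme on the real input and accept its first bin. Otherwise, start *idle*.

Let $\pi_t$ be the probability of being idle at the start of round $t$. Let $q_e\le\alpha$ be the probability that $e$ opens a bin other than the first, given that it is active. If the algorithm is idle and $e\in E_t$ is active, it *joins* with probability $q_e/(\alpha C\pi_t)$.

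To join, it samples a run through round $t$, conditioned on $e$ opening a bin other than the first. It continues that run on the real input and accepts exactly the elements of that bin. None of these elements arrived before round $t$, so all are truly active.

By induction and (9),

$$\pi_t=1-\frac{1+\sum_{e\text{ before }t}x_eq_e}{\alpha C}\ge\frac1C,$$

so the joining probabilities are at most $1$. Each pair of a complete run and one of its bins is followed with probability $1/(\alpha C)$ times the probability of that run. Hence $f$ is accepted with probability $\Pr\{f\in S\}/(\alpha C)=x_f/C$. □

## E Hardness Analysis

Below, $\eta$ is small and $n$ is large. In Appendices E.1 and E.2, every unspecified cost coordinate equals $\delta>0$, chosen last and small enough for (1) to hold.

### E.1 Tightness in Theorem 1

The following groups arrive in order, one element per round.

| Group | Elements | Activation probability | Specified costs |
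|---|---|---|---|
| 1 | $n$ | $L/n$ | none |
| 2 | one for each $j<m$ | $1-\eta$ | $1$ in coordinate $j$ |
| 3 | one | $1$ | none |
| 4 | $n$ | $(2-2\eta)/n$ | $\frac12+\delta$ in coordinate $m$ |
| 5 | one | $\delta$ | $1$ in every coordinate |

The family $\mathcal F$ forbids combining an element of group 1 with any other element. Only sets containing such an element can block, so the instance is $L$-blocking. For $L=0$, omit group 1.

For any $\alpha$-selectable scheme, the following events are pairwise disjoint:

- the acceptance of a given element $e$ of group 1, 2, or 4, which has probability at least $\alpha x_e$;
- the acceptance of group 3 with no active element in group 4, which has probability at least $\alpha(1-(2-2\eta)/n)^n$;
- having accepted nothing before group 5, which has probability at least $\alpha$, since the last element fits only then.

Summing, and letting $n\to\infty$ and $\eta\to0$, gives

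$$\alpha\big(L+(m-1)+2+\mathrm e^{-2}+1\big)\le1.\qquad\square$$

### E.2 Proof of Theorem 5(i)

Suppose we have a singleton-batch instance without budgets, called a *gadget*. Suppose its rewards satisfy $\sum_er_ex_e=\rho$, while every online algorithm earns at most $1$ in expectation. Present the following in order:

1. For each $j\in[m]$, an element with cost $1$ in coordinate $j$, activation probability $1-\eta$, and reward $1$.
2. A sequence of $n$ disjoint, independent copies of the gadget, with rewards divided by $n$.
3. An element with all costs $1$, activation probability $\delta$, and reward $1/\delta$.

The budgets force any element of the first or last group to be accepted alone.

Let $Z$ be the reward earned from the copies. It is the average of $n$ bounded variables, each with conditional mean at most $1$ given the past. The martingale variance bound gives $\mathbb E(Z-1)^+=O(n^{-1/2})$. Hence

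$$\mathbb EZ\le\Pr\{\text{some gadget element is accepted}\}+O(n^{-1/2}).$$

The last element earns at most the probability that nothing was accepted before it. Every online algorithm therefore earns at most $1+O(n^{-1/2})$.

An $\alpha$-selectable scheme earns at least $\alpha(m(1-\eta)+\rho+1)$. In the limit, $\alpha\le1/(\rho+m+1)$.

For $\rho\to2$, take two edges at a common unit-capacity vertex, revealed by the arrivals of two leaves. The first has probability $1-\eta$ and reward $1$. The second has probability $\eta$ and reward $1/\eta$. Making the other elements isolated edges gives both a vertex-arrival instance and a partition matroid.

For prime powers $k$, Ma, MacRury, and Zhang (2024) prove that no singleton-batch scheme guarantees more than $1/(k+1)$ for fractional matchings in hypergraphs with edge size at most $k$. These constraints are $k$-matchoids. By the minimax theorem, as in Lee and Singla (2018), their instances yield gadgets with $\rho\to k+1$. □

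### E.3 Proof of Theorem 5(ii)

Present $n$ rows of $m$ elements, and set $\delta_r=(m+1)^{r-n-1}$. Element $i$ of row $r$ costs $1-(m-1)\delta_r$ in coordinate $i$ and $\delta_r$ elsewhere.

Each row is feasible. Every cost in a later row exceeds $(m-1)\delta_r$, so elements of different rows cannot be combined.

Each element independently has reward $1$ with probability $\eta$, and $0$ otherwise. Append an element with all costs $1$, whose reward is $1/\eta$ with probability $\eta$ and $0$ otherwise.

Conditioning on the first accepted row element, if any, shows that an online algorithm earns at most $1+m\eta$. The offline optimum earns at least

$$1+(1-\eta)\,m\big(1-(1-\eta^m)^n\big).$$

Let $n\to\infty$ and then $\eta\to0$. □

## F Algorithm Complexity Analysis

*Proof of Theorem 6.* **Overview:** We replace $\mu_t$ by a finite population and absorb the sampling errors into $L$.

**Detailed Proof:** Omit empty rounds, so that $T\le|E|$. Replace each batch by $\emptyset$ independently with probability $\epsilon$. Keep $K=\lceil(\Gamma+\epsilon)n\rceil$ copies of the accepted set, each of weight $1/n$. One uniformly chosen copy receives the real batches, and the others receive independent samples.

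For a batch $B$, construct a *plan* by repeated sweeps through $B$. In each sweep, assign each element to one more nonempty copy, keeping that copy feasible together with its planned additions. Stop after $n$ sweeps, or as soon as some element $f$ cannot be placed. Keep the assignments from any incomplete sweep.

If $q$ sweeps were completed, also assign all of $B$ to $n-q$ empty copies, provided they exist. Each copy executes the plan for the batch it received. A plan depends only on the current population and $B$, and at most $K$ plans are needed per round.

With enough empty copies, each element is planned on $n$ or $n+1$ copies. If $q<n$, the unplaced element $f$ satisfies Lemma 1 with $o=1-q/n$, and with $L$ replaced by any bound on its blocking weight.

Set $\eta=\epsilon/(4m|E|)$. Given the population, the copies move independently. Each class is a box in cost space, and boxes have VC dimension $2m$. By the Hoeffding and Vapnik–Chervonenkis inequalities, a polynomial $n\ge2/\epsilon$ ensures the following with probability at least $1-\epsilon$. In every round, each new marginal and each $N_i$, uniformly over $b$, is within $\eta$ of its conditional mean.

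On this event, the marginal of $e$ is at most $(1-\epsilon)(1+1/n)x_e+\eta$. Thus the population and its next conditional mean are within budget. Deleting weight at most $\eta$ per element leaves marginals at most $x$, so every blocking weight is at most $L+\eta|E|$.

We maintain (I1) and (I2) with $L$ replaced by

$$L_t=L+\eta|E|+2m\eta t\le L+\epsilon.$$

Lemmas 3 and 5 give both invariants for the next conditional mean. Sampling changes $R_j$ and $D_j$ by at most $m\eta$ each, and $Y$ by at most $(m+2)\eta$. Raising the parameter by $2m\eta$ restores the invariants. Lemma 6 then leaves at least $n$ empty copies.

The population history is independent of which copy is real and of the next batch. Each active element is therefore accepted with probability at least $(1-\epsilon)^2n/K=(1-O(\epsilon))/\Gamma$. Rescaling $\epsilon$ completes the proof. □

## References

Bayrak, H. I.; Pınar, M. Ç.; and Vohra, R. 2026. Prophet inequalities via linear programming. arXiv:2602.07542.

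Dütting, P.; Feldman, M.; Gal-Tzur, Y.; and Kesselheim, T. 2026. Online multi-agent contracts. arXiv:2608.18241.

Dütting, P.; Feldman, M.; Kesselheim, T.; and Lucier, B. 2020. Prophet inequalities made easy: Stochastic optimization by pricing non-stochastic inputs. *SIAM Journal on Computing*. arXiv:1612.03161.

Ezra, T.; Feldman, M.; Gravin, N.; and Tang, Z. G. 2020. Online stochastic max-weight matching: Prophet inequality for vertex and edge arrival models. In *Proceedings of the ACM Conference on Economics and Computation*, 769–787.

Feldman, M.; Svensson, O.; and Zenklusen, R. 2021. Online contention resolution schemes with applications to Bayesian selection problems. *SIAM Journal on Computing*, 50(2): 255–300.

Jiang, J.; Ma, W.; and Zhang, J. 2022. Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 1221–1246.

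Lee, E.; and Singla, S. 2018. Optimal online contention resolution schemes via ex-ante prophet inequalities. In *Proceedings of the European Symposium on Algorithms*.

Ma, W.; MacRury, C.; and Zhang, J. 2024. Online contention resolution schemes for network revenue management and combinatorial auctions. arXiv:2403.05378.

MacRury, C.; Nuti, P.; and Vondrák, J. 2026. Prophet inequalities and online contention resolution for matchoids. arXiv:2609.20939.

Naori, D.; and Raz, D. 2019. Online multidimensional packing problems in the random-order model. arXiv:1907.00605.

Wu, R.; Bao, W.; Liang, B.; and Wang, H. Online capacitated general matching with knapsack.
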